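\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finitely Many Training Parameters Determine the Stationary Likelihood of an Affinely Parametrized Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A surrogate likelihood is trained by running a model at finitely many parameter values, and the usual error bounds require their number to grow with the accuracy. We show that this growth is unnecessary for a large nonparametric class. The model is a nondegenerate diffusion on a closed $d$-dimensional manifold, its generator has unknown smooth coefficients and is affine in an $m$-dimensional parameter, and the data are unordered stationary snapshots of the full state. We prove that the stationary densities at $(m+1)\binom{d+2}{2}-1$ random parameter values almost surely determine the stationary density at every parameter value, even when they do not determine the generator. On a torus with $d\ge2$, this number cannot be lowered by more than $m$. If the manifold and the coefficients are real analytic, $d$ further parameter values make the reconstruction Lipschitz stable. Given the manifold and its Laplace eigenbasis, a least-squares surrogate then converges uniformly in the parameter at the parametric rate, up to logarithms. It recovers the posterior of $T$ independent observations from a fixed number of runs, each of length $T$ times a power of $\log T$. For smooth models with uniform bounds on a fixed manifold, the same surrogate recovers the posterior at a simulation cost polynomial in $m$ and $T$.
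\end{abstract}

\noindent\textbf{Keywords.} Bayesian inference, nonparametric likelihood function, surrogate modeling, stationary distribution, Fokker--Planck equation, resolution of singularities

\section{Introduction}

Suppose that a dynamical model depends on a parameter $\theta\in\R^m$ and has stationary density $p_\theta$. Given a prior $\pi_0$ and independent snapshots $y^\dagger=(y_1^\dagger,\dots,y_T^\dagger)$ of the state, the posterior is
\begin{equation}\label{eq:post}
\pi(d\theta\,|\,y^\dagger)\propto\prod_{t=1}^Tp_\theta(y_t^\dagger)\,\pi_0(d\theta).
\end{equation}
Typically $p_\theta$ has no closed form, and each new value of $\theta$ costs a long simulation. A surrogate method runs the model offline at training parameters $\theta_1,\dots,\theta_M$ and predicts $p_\theta$ elsewhere. The basic question is how large $M$ has to be.

Jiang and Harlim \cite{JH} build such a surrogate from the kernel embedding of conditional distributions \cite{Song}. Their training step ignores both the equations and the time order of the samples. Its output has the form
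\begin{equation}\label{eq:linear}
\sum_{j=1}^M w_j(\theta)\,\bar p_j(y),
\end{equation}
where $\bar p_j$ is a spectral estimate of $p_{\theta_j}$ and the $w_j$ are interpolation weights. They report accurate inference with as few as eight training parameters. Their error bound, however, applies only at the training parameters, and they note that the training grid becomes infeasible when $m$ is of order ten.

The available guarantees fall into two groups. The first approximates the dependence on $\theta$ by polynomials \cite{MX,CD} or by neural networks \cite{Fra}. Polynomial interpolation of an analytic family has error of order $\exp(-cM^{1/m})$, and algebraic rates independent of $m$ hold under summability assumptions \cite{CD}. In all these bounds, $M$ must tend to infinity as the error tends to zero. The second group estimates the dynamics, from trajectories \cite{PW} or by fitting a chosen model class to stationary data \cite{HS,LKS,Dyn}. A stationary law need not determine the dynamics \cite{BMY}, and neither does the whole family $\{p_\theta\}$ (Section~\ref{sec:ex1}).

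In this paper we show that a bounded $M$ is enough for an exact answer. We consider nondegenerate diffusions on a closed $d$-manifold whose generator is a combination of $r$ unknown operators with known analytic weights $\varphi_l(\theta)$. Affine dependence corresponds to $r=m+1$. Put
\[
D=r\binom{d+2}{2}.
\]
The results are as follows.
\begin{itemize}
\item For each smooth model, almost every choice of $D-1$ training parameters determines $p_\theta$ for all $\theta$ (Theorem~\ref{thm:exact}). In the affine case on a torus with $d\ge2$, there is a model for which no choice of fewer than $D-r$ does so (Theorem~\ref{thm:lower}).
\item For each real-analytic model, almost every choice of $D+d-1$ training parameters gives a Lipschitz stable reconstruction (Theorem~\ref{thm:lip}). No rank or identifiability condition is assumed. With $N$ snapshots per run, the error is $N^{-1/2}$ up to logarithms, uniformly in $\theta$ (Theorem~\ref{thm:post}).
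\item Over affine models with uniform smoothness and ellipticity bounds on a fixed manifold, the error bounds are polynomial in $m$ (Theorem~\ref{thm:unif}), and so is the simulation cost of the posterior (Theorem~\ref{thm:post}).
\end{itemize}
The reason is that the family $\{p_\theta\}$, though it usually spans an infinite-dimensional space, is of finite rank at each point $y$. The Fokker--Planck equation at $y$ is a linear relation among only $D$ functions of $\theta$. We learn all such relations from the training densities, without deciding which one is the true equation.

Several ingredients have precedents. Bal and Uhlmann \cite{BU} recover the coefficients of one elliptic equation by pointwise linear algebra on derivatives of its solutions, choosing boundary data to make the rank maximal. We have no such control and allow the rank to degenerate. Dimension counts for generic experiments in analytic families appear in Sontag \cite{Son} and in Alberti and Capdeboscq \cite{AC}. Our Lemma~\ref{lem:sample} is a stable version, and is an analytic counterpart of the reductions of ideals of Northcott and Rees \cite{NR}. Reconstructing a function by minimizing the form of an inverse moment matrix is an idea used by Marx et al.\ \cite{Marx}. To our knowledge, the finite determination of the likelihood and the bounds above are new.

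The full state must be observed and the noise must be nondegenerate, so the deterministic examples of \cite{JH} are not covered. The estimator takes the manifold and its basis as given, as does the error analysis in \cite{JH}.

Section~\ref{sec:rep} gives the exact representation. Section~\ref{sec:err} defines the surrogate and estimates its error, and Section~\ref{sec:post} treats finite samples and the posterior. Section~\ref{sec:ex} contains examples, including the stochastic Lorenz-96 model, and Section~\ref{sec:con} concludes. The lower bound is proved in the Appendix.

\section{Conditional Density Representation via Local Linear Relations}\label{sec:rep}

Let $\cN$ be a closed connected Riemannian manifold of dimension $d\ge1$, with volume form $dV$ scaled to have mass one. Let $\cM\subset\R^m$ be compact and convex with nonempty interior. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be known and real analytic near $\cM$. A \emph{model} is a family of generators
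\begin{equation}\label{eq:model}
\cL_\theta=\sum_{l=1}^r\varphi_l(\theta)\cL_l,\qquad \cL_lu=a_l:\nabla^2u+b_l\cdot\nabla u,
\end{equation}
with $C^\infty$ coefficients, such that $a_\theta=\sum_l\varphi_l(\theta)a_l$ is positive definite for every $\theta\in\cM$. We define $b_\theta$ in the same way. The model is \emph{affine} if $\varphi(\theta)=(1,\theta)$. It is \emph{analytic} if $\cN$, its metric and the coefficients are real analytic. The kernel of the adjoint $\cL_\theta^*$ is one-dimensional and is spanned by the smooth positive stationary density $p_\theta$.

A \emph{design} is a tuple $(\theta_1,\dots,\theta_M)\in\cM^M$, and we write $p_j=p_{\theta_j}$. ``Almost every design'' refers to Lebesgue measure. The exceptional set may depend on the model.

\subsection{The local relations}

Write $Ju=(u,\nabla u,\nabla^2u)$ and use the norms $\|u\|_{C^2}=\max|Ju|$ and $\|u\|_{H^2}^2=\int|Ju|^2dV$. At each $y\in\cN$, the vector
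\[
z_\theta[u](y)=\varphi(\theta)\otimes Ju(y)
\]
lies in a Euclidean space $E_y$ of dimension $D$. These spaces form a vector bundle $E$. By \eqref{eq:model},\begin{equation}\label{eq:nu}
\cL_\theta^*u(y)=\ip{\nu(y)}{z_\theta[u](y)}
\end{equation}
for a smooth section $\nu$ of $E$ that does not depend on $\theta$. Ellipticity implies that $\nu$ never vanishes. We abbreviate $z_\theta=z_\theta[p_\theta]$ and $z_j=z_{\theta_j}$, and set
\[
S(y)=\operatorname{span}\{z_\theta(y):\theta\in\cM\}\subset\nu(y)^\perp .
\]

\begin{lemma}\label{lem:reg}
Every model has the following properties.

(a) There is $C_0$ such that $\|u\|_{H^2}\le C_0\|\cL_\theta^*u\|_{L^2}$ whenever $\theta\in\cM$ and $\int u\,dV=0$.

(b) The map $\theta\mapsto p_\theta\in C^2(\cN)$ extends holomorphically to a complex neighborhood of $\cM$.

(c) If the model is analytic, then $p_\theta(y)$ is jointly real analytic in $(y,\theta)$ near $\cN\times\cM$.
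\end{lemma}

\begin{proof}
Put $\cA_\theta u=\cL_\theta^*u+\int u\,dV$. For each $k\ge0$, the operator $\cA_\theta:H^{k+2}\to H^k$ is Fredholm of index zero. If $\cA_\theta u=0$, integration gives $\int u\,dV=0$. Then $u$ is a multiple of $p_\theta$, so $u=0$. Thus $\cA_\theta$ is invertible and $p_\theta=\cA_\theta^{-1}1$. Inversion is holomorphic on the open set of invertible operators. Compactness of $\cM$ now gives (a), and Sobolev embedding with $k$ large gives (b).

The extension still satisfies $\cL_\theta^*p_\theta=0$, and it is harmonic in $\theta\in\mathbb C^m=\R^{2m}$. Hence $(\cL_\theta^*+\Delta_\theta)p=0$. Near $\cN\times\cM$ this equation is elliptic in all variables. For an analytic model its coefficients are analytic, so its solutions are analytic \cite[Theorem 8.6.1]{Hor}.
\end{proof}

\subsection{Exact representation from finitely many training parameters}

\begin{theorem}\label{thm:exact}
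Fix a model and let $M\ge D-1$. For almost every design, the following hold for all $\theta\in\cM$.

(a) The density $p_\theta$ is the only $u\in H^2$ with $\int u\,dV=1$ such that
\begin{equation}\label{eq:span}
z_\theta[u](y)\in\operatorname{span}\{z_1(y),\dots,z_M(y)\}\quad\text{for almost every }y.
\end{equation}

(b) Every model with the same $\varphi$ and the same stationary densities at $\theta_1,\dots,\theta_M$ has stationary density $p_\theta$ at $\theta$.
\end{theorem}

\begin{proof}
Fix $y$, and let $S'$ be a proper subspace of $S(y)$. Choose a nonzero $e\in S(y)$ orthogonal to $S'$. By Lemma~\ref{lem:reg}(b), the function $\theta\mapsto\ip e{z_\theta(y)}$ is analytic. It is not identically zero, so $z_\theta(y)\notin S'$ for almost every $\theta$.

Now draw $\theta_1,\theta_2,\dots$ independently and uniformly. Almost surely, each draw enlarges the span of the $z_j(y)$ until this span equals $S(y)$. Since $\dim S(y)\le D-1$, almost every design satisfies
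\begin{equation}\label{eq:sat}
\operatorname{span}\{z_1(y),\dots,z_M(y)\}=S(y).
\end{equation}
The dimensions of both sides are lower semicontinuous in $y$ and the design, so \eqref{eq:sat} is a Borel condition. By Fubini's theorem, almost every design satisfies it for almost every $y$. Fix such a design.

Then $p_\theta$ satisfies \eqref{eq:span} for every $\theta$. Conversely, \eqref{eq:span} and \eqref{eq:nu} give $\cL_\theta^*u=0$, because $\nu$ is orthogonal to each $z_j$. This proves (a).

For (b), let $\tilde\nu$ be the section associated with the second model. It is orthogonal to each $z_j$. By \eqref{eq:sat} it is orthogonal to $z_\theta$ almost everywhere, which means that $\tilde\cL_\theta^*p_\theta=0$.
\end{proof}

Condition \eqref{eq:span} involves only $\varphi$ and the training densities. In the affine case it says that $p_\theta(y)=\sum_jw_j(\theta,y)p_j(y)$, where the same weights also reproduce the first two derivatives and their products with $\theta$. Thus \eqref{eq:linear} becomes exact once its weights may depend on $y$ under these constraints. The number of training parameters is close to the smallest possible.

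\begin{theorem}\label{thm:lower}
Let $\cN=(\R/2\pi\mathbb Z)^d$ with $d\ge2$, and let $\cM=[-1,1]^m$. There is an analytic affine model with the following property. For every design with $M<D-r$, some smooth affine model has the same stationary densities at all training parameters and a different one at some $\theta\in\cM$.
\end{theorem}

The proof is in Appendix~\ref{app}. For $d=2$ and $m=1$, the two theorems say that eleven training parameters suffice and that ten can be necessary.

\section{Error Estimation}\label{sec:err}

We now relax \eqref{eq:span} to a least-squares problem. Let $\psi_1=1,\psi_2,\dots$ be orthonormal eigenfunctions of $-\Delta$ on $\cN$, with nondecreasing eigenvalues $\lambda_k$. Let $\Pi_K$ be the projection onto the first $K$ of them. Fix a tolerance $\eps\in(0,1]$ and put
\[
\bar\varphi=\max_{\cM}|\varphi|,\qquad\delta^2=M\bar\varphi^2\eps^2 .
\]
The surrogate is computed in three steps.

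\medskip
\noindent(\textit{1-A}) At each $\theta_j$, collect $N$ stationary snapshots $y_{1,j},\dots,y_{N,j}$. Form the estimate of \cite{JH} with uniform weight,
\[
\bar p_j=\sum_{k=1}^K\Big(\frac1N\sum_{i=1}^N\psi_k(y_{i,j})\Big)\psi_k .
\]
(\textit{1-B}) With $\bar z_j=z_{\theta_j}[\bar p_j]$, form the field of $D\times D$ matrices
\[
\bar G(y)=\delta^2I+\sum_{j=1}^M\bar z_j(y)\bar z_j(y)^\top .
\]
(\textit{1-C}) For $\theta\in\cM$, let $\hat p_\theta$ minimize
\[
Q_\theta(u)=\int_{\cN}z_\theta[u]^\top\bar G^{-1}z_\theta[u]\,dV
\]
over $u\in\operatorname{span}\{\psi_1,\dots,\psi_K\}$ subject to $\int u\,dV=1$.

\medskip
The form $Q_\theta$ is positive definite, so the minimizer is unique. Its $K\times K$ matrix is $\sum_{l,l'}\varphi_l(\theta)\varphi_{l'}(\theta)H_{ll'}$, where the matrices $H_{ll'}$ are computed offline. Each new parameter therefore costs one linear solve and no simulation.

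The estimates in this section hold for any $\bar p_j\in C^2$ such that
\begin{equation}\label{eq:acc}
\max_j\|\bar p_j-p_j\|_{C^2}\le\eps,\qquad
\sup_{\theta\in\cM}\|p_\theta-\Pi_Kp_\theta\|_{C^2}\le\eps .
\end{equation}
Section~\ref{sec:post} verifies \eqref{eq:acc} for Step (\textit{1-A}).

\subsection{Error estimation for an arbitrary design}

Let $G=\delta^2I+\sum_jz_jz_j^\top$, and define
\begin{equation}\label{eq:R}
R_\theta(y)=\delta^2z_\theta^\top G^{-1}z_\theta
=\max_{|e|=1}\frac{\delta^2\ip e{z_\theta(y)}^2}{\delta^2+\sum_j\ip e{z_j(y)}^2}
\le|z_\theta(y)|^2 .
\end{equation}

\begin{proposition}\label{prop:basic}
For every model and design, \eqref{eq:acc} implies
\[
\|\hat p_\theta-p_\theta\|_{H^2}^2\le12\,C_0^2\|\nu\|_\infty^2
\Big(\bar\varphi^2\eps^2+\int_{\cN}R_\theta\,dV\Big),\qquad\theta\in\cM .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:acc}, $\sum_j|\bar z_j-z_j|^2\le\delta^2$ at every point. For any vector $e$, it follows that
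\[
\sum_j\ip e{z_j}^2\le2\sum_j\ip e{\bar z_j}^2+2\delta^2|e|^2 .
\]
Hence $G\le3\bar G$. Since $\nu$ is orthogonal to each $z_j$, we also have $\nu^\top\bar G\nu\le2\delta^2|\nu|^2$. The Cauchy--Schwarz inequality in \eqref{eq:nu} then gives
\[
\|\cL_\theta^*u\|_{L^2}^2\le2\delta^2\|\nu\|_\infty^2Q_\theta(u)\quad\text{for all }u\in H^2.
\]
The function $\Pi_Kp_\theta$ is admissible in Step (\textit{1-C}). Using $\bar G^{-1}\le3G^{-1}$ and $\bar G^{-1}\le\delta^{-2}I$, we obtain
\[
Q_\theta(\hat p_\theta)\le2Q_\theta(p_\theta)+2Q_\theta(p_\theta-\Pi_Kp_\theta)
\le6\delta^{-2}\int R_\theta\,dV+2\delta^{-2}\bar\varphi^2\eps^2 .
\]
Finally, apply Lemma~\ref{lem:reg}(a) to $\hat p_\theta-p_\theta$.
\end{proof}

\begin{corollary}
Fix a model and $M\ge D-1$. For almost every design, $\sup_\theta\|\hat p_\theta-p_\theta\|_{H^2}\to0$ as $\eps\to0$ with \eqref{eq:acc} in force.
\end{corollary}

\begin{proof}
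As $\delta$ decreases to zero, $\delta^2G^{-1}$ decreases to the projection onto the orthogonal complement of the $z_j$. By \eqref{eq:sat} and dominated convergence, $\int R_\theta\,dV$ decreases to zero for each $\theta$. It is continuous in $\theta$, so Dini's theorem makes the convergence uniform.
\end{proof}

\subsection{Error estimation for analytic models}

The rank of $S(y)$ can drop at some points. Near them, the weights expressing $z_\theta$ through the $z_j$ could blow up. We show that $d$ additional training parameters prevent this, whatever the degeneracy.

We use two classical facts about a compact connected real-analytic manifold $W$ of dimension $n$.
\begin{itemize}
\item[(F)] The ring of real-analytic functions on $W$ is Noetherian \cite{Fri}.
\item[(H)] Let $g_1,\dots,g_I$ be distinct nonzero analytic functions on $W$. There are a compact analytic $n$-manifold $\tilde W$ and an analytic surjection $\sigma:\tilde W\to W$ with the following property. In suitable coordinates near each point of $\tilde W$, every $g_i\circ\sigma$ is a monomial times a nonvanishing analytic function, and one of these monomials divides all the others.
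\end{itemize}
Fact (H) is Hironaka's theorem applied to the product of the $g_i$ and their differences; see \cite[Corollary 4.9 and Lemma 4.7]{BM}.

\begin{lemma}\label{lem:sample}
Let $W$ be as above, let $U\supset\cM$ be a connected open subset of $\R^m$, and let $g:W\times U\to\R$ be analytic. For almost every $(\theta_1,\dots,\theta_{n+1})\in U^{n+1}$ there is $C<\infty$ such that
\[
\max_{\theta\in\cM}|g(w,\theta)|\le C\max_{j\le n+1}|g(w,\theta_j)|\qquad\text{for all }w\in W .
\]
\end{lemma}

\begin{proof}
We may assume $g\not\equiv0$. By (F), the ideal generated by all the functions $g(\cdot,\theta)$, $\theta\in U$, is generated by finitely many distinct nonzero ones, say $g_i=g(\cdot,\theta_i^*)$. Apply (H) to them. Cover $\tilde W$ by finitely many compact sets $X$, each inside an open coordinate cube $X'$ on which the conclusion of (H) holds. It suffices to prove the inequality for $w\in\sigma(X)$, for one such $X$.

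Let $s$ denote the coordinates on $X'$. Let $g_i\circ\sigma$ be the function that divides the others there, and let $s^\alpha$ be its monomial. For each fixed $\theta$, the function $g(\sigma(s),\theta)$ is divisible by $s^\alpha$. Equivalently, its derivatives in $s_a$ of order less than $\alpha_a$ vanish on $\{s_a=0\}$, for every $a$. This holds for all $\theta$, so the quotient
\[
\tilde g(s,\theta)=\frac{g(\sigma(s),\theta)}{g_i(\sigma(s))}
\]
extends to a jointly analytic function on $X'\times U$. Moreover $\tilde g(s,\theta_i^*)=1$. Hence $\tilde g(s,\cdot)\not\equiv0$ for \emph{every} $s\in X'$.

Consider the analytic set
\[
Z=\{(s,\theta_1,\dots,\theta_{n+1})\in X'\times U^{n+1}:\tilde g(s,\theta_j)=0\text{ for all }j\}.
\]
Its fiber over each $s$ has dimension at most $(n+1)(m-1)$. The set $Z$ is a countable union of analytic submanifolds. Applying the constant rank theorem to the projection onto $s$ shows that each of them has dimension at most
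\[
n+(n+1)(m-1)=(n+1)m-1 .
\]
The projection of $Z$ to $U^{n+1}$ is therefore a null set.

For a tuple outside this null set, $\max_j|\tilde g(s,\theta_j)|$ is positive and continuous on $X$, so it is bounded below. Also, $|\tilde g|$ is bounded above on $X\times\cM$. Multiplying by $|g_i(\sigma(s))|$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:lip}
Fix an analytic model and let $M\ge D+d-1$. For almost every design there is a constant $C$, depending on the model and the design, such that \eqref{eq:acc} implies
\[
\sup_{\theta\in\cM}\|\hat p_\theta-p_\theta\|_{H^2}\le C\eps .
\]
\end{theorem}

\begin{proof}
Let $W$ be the unit sphere bundle of $\nu^\perp\subset E$. The section $\nu$ is analytic and never vanishes, and $D\ge3$. Thus $W$ is a compact connected analytic manifold of dimension $n=d+D-2$. By Lemma~\ref{lem:reg}(c), the function $g((y,e),\theta)=\ip e{z_\theta(y)}$ is analytic. Since $M\ge n+1$, Lemma~\ref{lem:sample} gives
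\[
\ip e{z_\theta(y)}^2\le C\sum_j\ip e{z_j(y)}^2
\]
for all $y$, all $\theta\in\cM$ and all $e\perp\nu(y)$. Adding a multiple of $\nu(y)$ to $e$ changes neither side, so the inequality holds for all $e\in E_y$. By \eqref{eq:R}, $R_\theta\le C\delta^2$. Proposition~\ref{prop:basic} completes the proof.
\end{proof}

\subsection{Error estimation in high parameter dimension}

The constant in Theorem~\ref{thm:lip} is not explicit. We now give bounds that are uniform in the model and explicit in $m$. Let $\mathcal F_m(\Lambda)$ be the class of affine models on $\cM=[-1,1]^m$ such that
\begin{equation}\label{eq:class}
a_\theta\ge\Lambda^{-1}I,\qquad\|a_\theta\|_{C^{d+5}}+\|b_\theta\|_{C^{d+5}}\le\Lambda\qquad(\theta\in\cM).
\end{equation}
Let $\mathbf 1_\eps$ be the indicator of the event \eqref{eq:acc}.

\begin{theorem}\label{thm:unif}
There are $C,c>0$, depending only on $\cN$ and $\Lambda$, such that the following hold for every $m$ and every model in $\mathcal F_m(\Lambda)$.

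(a) If the $\theta_j$ are drawn independently from any probability measure $\pi_0$ on $\cM$, then
\[
\E\Big[\mathbf 1_\eps\int\|\hat p_\theta-p_\theta\|_{H^2}^2\,\pi_0(d\theta)\Big]\le Cm^2\Big(\eps^2+\frac1M\Big).
\]

(b) If they are drawn independently and uniformly, and $M\ge Cm$, then with $\gamma=c/\log(2m)$,
\[
\E\Big[\mathbf 1_\eps\sup_{\theta\in\cM}\|\hat p_\theta-p_\theta\|_{H^2}^2\Big]\le Cm\big((M\eps^2)^\gamma+e^{-M/20}\big).
\]
\end{theorem}

\begin{proof}
\emph{Uniform constants.} The coefficient pairs satisfying \eqref{eq:class} form a relatively compact set in $C^{d+4}$, and this set does not depend on $m$. For $0\le k\le d+2$, the operator $\cA:H^{k+2}\to H^k$ is invertible on the closure of this set and depends continuously on the coefficients. The stationary density is positive there. Compactness gives
\begin{equation}\label{eq:unifreg}
\|\cA_\theta^{-1}\|_{H^k\to H^{k+2}}\le C,\qquad\|p_\theta\|_{H^{d+4}}\le C,\qquad p_\theta\ge1/C .
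\end{equation}
In particular $C_0\le C$. Write $\nu=(\nu_0,\dots,\nu_m)$. The coefficient vector of $\cL_\theta^*$ is $\nu_0+\sum_l\theta^l\nu_l$, and it is bounded by $C$. Averaging its squared length over $\theta\in\{-1,1\}^m$ gives $\|\nu\|_\infty\le C$.

Next let $\theta(\zeta)=\theta'+\zeta(\theta''-\theta')$ with $\theta',\theta''\in\cM$. For $\zeta_0\in[0,1]$,
\[
\cA_{\theta(\zeta)}=\cA_{\theta(\zeta_0)}+(\zeta-\zeta_0)(\cL_{\theta''}^*-\cL_{\theta'}^*).
\]
By \eqref{eq:unifreg} and a Neumann series, $z_{\theta(\zeta)}(y)$ is holomorphic on $\Omega=\{\zeta:\operatorname{dist}(\zeta,[0,1])<\rho\}$, where $\rho\in(0,1]$ depends only on $\cN$ and $\Lambda$. There it is bounded by $B=C\sqrt r$, and we take $B\ge\sqrt r=\bar\varphi$. By Proposition~\ref{prop:basic}, it remains to bound $R_\theta(y)$ in expectation for a fixed $y$, which we suppress.

\emph{Part (a).} Draw $\theta$ from $\pi_0$ independently of the design, and put $\ell=z_\theta^\top G^{-1}z_\theta$. Since $\delta^2\ell\le B^2$,
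\[
R_\theta=\delta^2\ell\le(\delta^2+B^2)\frac{\ell}{1+\ell}
=(\delta^2+B^2)\,z_\theta^\top(G+z_\theta z_\theta^\top)^{-1}z_\theta .
\]
The matrix $G+z_\theta z_\theta^\top$ is symmetric in the $M+1$ exchangeable vectors $z_1,\dots,z_M,z_\theta$. The sum of the corresponding $M+1$ quadratic forms is the trace of a matrix with eigenvalues in $[0,1]$, so it is at most $D$. Therefore
\[
\E R_\theta\le\frac{(\delta^2+B^2)D}{M+1}\le Cm^2\Big(\eps^2+\frac1M\Big).
\]

\emph{Part (b).} The sets $\{\theta:\ip e{z_\theta}>t\}$, with $e\in E_y$ and $t\in\R$, form a class of Vapnik--Chervonenkis dimension at most $v=D+1$. By the $\epsilon$-net theorem \cite{BEHW}, the probability that the design misses some such set of relative volume above $1/4$ is at most $2(2\mathrm eM/v)^v2^{-M/8}$. This is at most $e^{-M/20}$ when $M\ge Cm$. On that event we use $R_\theta\le B^2$.

Suppose now that no such set is missed. Fix a unit vector $e$ and let $t=\max_j|\ip e{z_j}|\le B$. The compact set $Y=\{\theta\in\cM:|\ip e{z_\theta}|\le t\}$ has relative volume at least $1/2$. We claim that
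\begin{equation}\label{eq:small}
|\ip e{z_{\theta'}}|\le B(t/B)^\gamma\qquad\text{for all }\theta'\in\cM .
\end{equation}
If $t=0$, this follows from analyticity, so let $t>0$.

As in \cite{BG}, use polar coordinates centered at $\theta'$. They give a segment $\theta(s)$, $s\in[0,1]$, from $\theta'$ to $\partial\cM$ such that $\int_0^1\mathbf 1_Y(\theta(s))s^{m-1}ds\ge1/(2m)$. Thus the compact set $I=\{s:\theta(s)\in Y\}$ has length $|I|\ge1/(2m)$. Let $\mathsf g$ be the Green function of $\Omega$, and put
\[
\Phi(\zeta)=\frac1{|I|}\int_I\mathsf g(\zeta,s)\,ds .
\]
The function $\Phi$ is continuous, harmonic off $I$ and zero on $\partial\Omega$. Since $\mathsf g(\zeta,s)\le\log(3/|\zeta-s|)$, we have $\Phi\le\log(6\mathrm e/|I|)\le\log(12\mathrm em)$. Also $\Phi(0)\ge\min_{s\in[0,1]}\mathsf g(0,s)>0$, and this minimum depends only on $\rho$.

The function $\log(B/|\ip e{z_{\theta(\zeta)}}|)$ is nonnegative and superharmonic, or identically infinite. On $I$ it is at least $\log(B/t)$. By the minimum principle, it is at least $\Phi(\zeta)\log(B/t)/\log(12\mathrm em)$ on $\Omega$. Taking $\zeta=0$ proves \eqref{eq:small}, with $c$ small enough that $\gamma\le1$.

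Insert \eqref{eq:small} into \eqref{eq:R} and use $t^{2\gamma}\delta^{2-2\gamma}\le t^2+\delta^2$. This gives
\[
\sup_\theta R_\theta\le B^2(\delta/B)^{2\gamma}\le Cm(M\eps^2)^\gamma .
\]
The remaining term $\bar\varphi^2\eps^2$ in Proposition~\ref{prop:basic} obeys the same bound.
\end{proof}

Once $M$ exceeds a multiple of $m$, the term in (b) that remains as $\eps\to0$ decays exponentially in $M$, at a rate independent of $m$.

\section{Parameter Estimation from Finite Samples}\label{sec:post}

Assume that the $N$ snapshots in each run are either independent or taken from a stationary trajectory at a fixed positive time lag. Constants below may depend on the lag.

Let $\hat p_\theta^+$ be the positive part of $\hat p_\theta$, normalized to have mass one. Let $\hat\pi(\cdot|y^\dagger)$ be the posterior \eqref{eq:post} with $\hat p_\theta^+$ in place of $p_\theta$. If its normalizing constant vanishes, we set it equal to $\pi_0$. Define
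\[
\mathrm{err}_T=\E\,\|\hat\pi(\cdot|y^\dagger)-\pi(\cdot|y^\dagger)\|_{\mathrm{TV}} .
\]
Here $\theta^\dagger\sim\pi_0$, and the $y_t^\dagger$ are independent draws from $p_{\theta^\dagger}$, independent of the training data.

\begin{theorem}\label{thm:post}
(a) Fix an analytic model and $M\ge D+d-1$. Take $K=\lceil(\log N)^{2d}\rceil$ and $\eps=(\log N)^{3d+7}N^{-1/2}$. For almost every design there is $C$, depending on the model and the design, such that for large $N$,
\[
\sup_{\theta\in\cM}\|\hat p_\theta-p_\theta\|_{H^2}\le C\,\frac{(\log N)^{3d+7}}{\sqrt N}
\]
with probability at least $1-C(\log N)^{-2}$. If $T\to\infty$ and $N\ge T(\log T)^{6d+15}$, then $\mathrm{err}_T\to0$ uniformly over priors on $\cM$.

(b) There is $C$, depending only on $\cN$, $\Lambda$ and the lag, with the following property. Let $\eta\in(0,1)$, let the model belong to $\mathcal F_m(\Lambda)$, and draw the design independently from the prior. Take
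\[
M=\lceil Cm^2T/\eta^2\rceil,\qquad\eps=M^{-1/2},\qquad N\ge CM^{(3d+10)/2}/\eta .
\]
Then $\mathrm{err}_T\le\eta$, averaged also over the design, for a choice of $K$ of order $\eps^{-d}$ that depends only on $\eps$, $\cN$ and $\Lambda$.
\end{theorem}

\begin{proof}
\emph{Training densities.} In both cases $p_\theta$ is bounded above and below, uniformly in $\theta$. Ellipticity and the Poincar\'e inequality on $\cN$ give
\[
-\int u\,\cL_\theta u\;p_\theta\,dV=\int a_\theta(\nabla u,\nabla u)\,p_\theta\,dV\ge c\operatorname{Var}_{p_\theta}(u).
\]
Correlations along a stationary trajectory therefore decay exponentially. Under either sampling scheme, each sample mean in Step (\textit{1-A}) has variance at most $CN^{-1}\int\psi_k^2p_j\,dV\le C/N$. Weyl's law $\lambda_k\asymp k^{2/d}$ for $k\ge2$ and the embedding $H^{d+3}\subset C^2$ then give
\[
\E\|\bar p_j-\Pi_Kp_j\|_{C^2}^2\le CK^{3+6/d}/N .
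\]
Suppose that $\sup_\theta\|p_\theta-\Pi_Kp_\theta\|_{C^2}\le\eps/2$. By Markov's inequality,
\begin{equation}\label{eq:fail}
\mathbb P(\mathbf 1_\eps=0)\le\frac{CMK^{3+6/d}}{N\eps^2}.
\end{equation}

In case (a), the eigenfunction coefficients of an analytic function are $O(e^{-c\sqrt{\lambda_k}})$, with constants determined by Cauchy bounds on its derivatives \cite{See}. By Lemma~\ref{lem:reg}(c), these bounds are uniform in $\theta$. The truncation error is thus $O(e^{-c(\log N)^2})$, and \eqref{eq:fail} is at most $C(\log N)^{-2}$. Theorem~\ref{thm:lip} gives the first assertion.

In case (b), \eqref{eq:unifreg} bounds the truncation error by $CK^{-1/d}$. Choose $K$ of order $\eps^{-d}$ so that this is at most $\eps/2$. Then \eqref{eq:fail} is at most a constant times $M^{(3d+10)/2}/N$.

\emph{Posteriors.} Put $\Delta(\theta)=\|\hat p_\theta-p_\theta\|_{L^2}$. Taking the positive part does not increase this error, and the mass of the positive part lies in $[1,1+\Delta(\theta)]$. Hence $\|\hat p_\theta^+-p_\theta\|_{L^2}\le C\Delta(\theta)$. Since $p_\theta$ is bounded below, the Hellinger distance between these two densities is also at most $C\Delta(\theta)$.

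Given the training data, let $P$ and $\hat P$ be the joint laws of $(\theta^\dagger,y^\dagger)$ under the true and the surrogate likelihood. Squared Hellinger distance is subadditive over products, so
\[
\|P-\hat P\|_{\mathrm{TV}}^2\le CT\int\Delta^2\,d\pi_0 .
\]
Let $P'$ be the law with the data marginal of $P$ and the posterior of $\hat P$. The mean posterior error equals $\|P-P'\|_{\mathrm{TV}}$. The distance $\|P'-\hat P\|_{\mathrm{TV}}$ equals the distance between the data marginals, so the mean posterior error is at most $2\|P-\hat P\|_{\mathrm{TV}}$. Therefore
\[
\mathrm{err}_T\le\mathbb P(\mathbf 1_\eps=0)+C\Big(T\,\E\Big[\mathbf 1_\eps\int\Delta^2\,d\pi_0\Big]\Big)^{1/2}.
\]
In case (a) the last term is at most $C\eps\sqrt T$, which tends to zero. In case (b), Theorem~\ref{thm:unif}(a) bounds it by a constant times $m\sqrt{T/M}$. The stated choices make both terms at most $\eta/2$.
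\end{proof}

The parameter need not be identifiable, and the posterior need not be asymptotically Gaussian. We have not optimized the exponents that depend on $d$.

\section{Examples}\label{sec:ex}

\subsection{Example I: A gradient system}\label{sec:ex1}

On the two-dimensional torus let $\cL_\theta=\Delta+\theta\nabla\Psi\cdot\nabla$, with $\Psi$ nonconstant. Then $p_\theta\propto e^{\theta\Psi}$. These densities are linearly independent. Even with infinite data, formula \eqref{eq:linear} is therefore inexact at every parameter outside the design, for every finite $M$. Adding $(\partial_2\Psi,-\partial_1\Psi)$ to the drift changes none of the densities, so snapshots cannot identify the generator. Nevertheless, eleven generic training parameters determine the likelihood among all smooth affine models, including those that are not of gradient type.

\subsection{Example II: A parameter in the noise}

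Suppose that a diffusion on a closed surface has a noise matrix that is affine in one parameter. Its generator is quadratic in that parameter, so $r=3$ and $D=18$. If the diffusion is nondegenerate, seventeen generic training parameters determine the likelihood. In the analytic case, nineteen give the rate in Theorem~\ref{thm:post}(a). The torus example of \cite{JH} has this parameter dependence, but its noise matrix is singular at some points, so our hypotheses do not include it.

\subsection{Example III: The stochastic Lorenz-96 model}

Exact determination extends to dissipative systems on $\R^d$. Fix a known $\sigma>0$ and consider
\begin{equation}\label{eq:sde}
dX=\Big(b_0+\sum_{l=1}^m\theta^lb_l\Big)(X)\,dt+\sigma\,dW .
\end{equation}
Here the $b_l$ are smooth, $b_1,\dots,b_m$ are bounded, and $b_0(x)\cdot x\le C-c|x|^2$ for some $C,c>0$.

\begin{proposition}
Fix such a system and let $M\ge(m+1)(d+1)$. For almost every design, every system of this form with the same stationary densities at the training parameters has the same stationary density at every $\theta\in\cM$.
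\end{proposition}

\begin{proof}
Put $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $P_\theta$ be the time-one transition operator on functions with norm $\sup|u(x)|/\langle x\rangle$. Dissipativity gives $\E_x\langle X_1\rangle^2\le\kappa\langle x\rangle^2+C$ with $\kappa<1$. The transition density is positive and continuous. By Harris' theorem \cite{HM}, there is a unique stationary law, and $1$ is a simple isolated eigenvalue of $P_\theta$.

With $\beta_\zeta=\sigma^{-1}\sum_l\zeta^lb_l$, Girsanov's theorem gives
\[
P_{\theta+\zeta}u(x)=\E_x^\theta\Big[u(X_1)\exp\Big(\int_0^1\beta_\zeta(X_t)\cdot dW_t-\frac12\int_0^1(\beta_\zeta\cdot\beta_\zeta)(X_t)\,dt\Big)\Big].
\]
For complex $\zeta$ in a bounded set, the exponential has bounded second moment, uniformly in $x$. By the Cauchy--Schwarz inequality, the formula defines an entire family of bounded operators. The spectral projection for the eigenvalue near $1$ is holomorphic near each real $\theta$. Hence $\theta\mapsto p_\theta\in L^1$ extends holomorphically. The extension solves the stationary Fokker--Planck equation. Interior elliptic estimates bound its local $C^1$ norm by its $L^1$ norm, so $(p_\theta(x),\nabla p_\theta(x))$ is analytic in $\theta$ for each $x$.

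The argument leading to \eqref{eq:sat} now applies to the vectors $(1,\theta)\otimes(p_\theta(x),\nabla p_\theta(x))$, which have $(m+1)(d+1)$ components. For a second system, $(\tilde\cL_\theta^*-\cL_\theta^*)p_\theta(x)$ is a linear functional of this vector, and the functional does not depend on $\theta$. It vanishes at the training parameters. Therefore $\tilde\cL_\theta^*p_\theta=0$ for every $\theta$. A probability solution of the stationary equation is invariant when the martingale problem is well posed \cite[Theorem 4.9.17]{EK}. Uniqueness of the stationary law completes the proof.
\end{proof}

The Lorenz-96 drift $x_{j-1}(x_{j+1}-x_{j-2})-x_j+F$ has the form \eqref{eq:sde}, with $\theta=F$ and $b_0(x)\cdot x=-|x|^2$. At every noise level $\sigma>0$, twelve generic values of $F$ thus determine the stationary likelihood of the five-dimensional model within this nonparametric class. Eighty-two values suffice in dimension forty. The same holds if the snapshots carry Gaussian observation noise of known covariance, because convolution with a Gaussian is injective. These statements concern exact densities, and we claim no rates for them.

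\section{Conclusion}\label{sec:con}

For a fully observed nondegenerate diffusion on a closed manifold with affine parameters, the number of training parameters needed to determine the stationary likelihood is finite and linear in $m$. For analytic models, higher accuracy at a nearly parametric rate requires only longer runs. For uniformly smooth models on a fixed manifold, the exponential cost of the training grid in \cite{JH} is replaced by a cost polynomial in $m$.

Several questions remain. Our upper and lower counts differ by $m$. The constant in Theorem~\ref{thm:lip} is not effective, and we have not tested the surrogate numerically. The sampling cost deteriorates with the state dimension, and the error from learning the manifold and its basis is not included. Finally, partial observation removes the local equation on which the proofs rest, and deterministic dynamics may have no stationary density. Both cases need a different argument.

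\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

\emph{Step 1: a model with only one local relation.} We choose a finite symmetric set $\mathcal K\subset\mathbb Z^d$ with three properties: $k_1\ne0$ on $\mathcal K$; the numbers $|k|^2/k_1$ are distinct; and no nonzero polynomial of degree at most four vanishes on $\mathcal K$. To construct it, add pairs $\pm k$ one at a time. While some such polynomial vanishes on the points already chosen, pick $k$ outside its zero set, outside $\{k_1=0\}$, and outside the finitely many spheres that would repeat a value of $|k|^2/k_1$. This is possible because no nonzero polynomial vanishes on $\mathbb Z^d$. Each step lowers the dimension of the space of vanishing polynomials, so the process ends.

Let $\Psi=\sum_{k\in\mathcal K}e^{ik\cdot y}$, write $\theta^1$ for the first coordinate of $\theta$, and consider
\[
\cL_\theta=\Delta+\theta^1\partial_1+\tau\nabla\Psi\cdot\nabla .
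\]
By Lemma~\ref{lem:reg}(b), with $\tau$ as an extra parameter, $p_\theta=1+\tau w_\theta+O(\tau^2)$ in $C^2$. Here $(\Delta-\theta^1\partial_1)w_\theta=\Delta\Psi$, so
\[
w_\theta(y)=\sum_{k\in\mathcal K}\frac{|k|^2e^{ik\cdot y}}{|k|^2+i\theta^1k_1}.
\]
Divide the components of $z_\theta(0)$ that contain a derivative by $\tau$. As $\tau\to0$, the $D$ components converge to the functions $\varphi_l(\theta)$ and $\varphi_l(\theta)\partial^\alpha w_\theta(0)$, with $1\le|\alpha|\le2$. A linear relation among these limits has the form
\begin{equation}\label{eq:rel}
A(\theta)+\sum_{k\in\mathcal K}\frac{|k|^2P(\theta,ik)}{|k|^2+i\theta^1k_1}=0,
\qquad P(\theta,\xi)=P_0(\xi)+\sum_{l=1}^m\theta^lP_l(\xi),
\end{equation}
where $A$ is affine and each $P_l$ has degree at most two and no constant term.

The rational identity \eqref{eq:rel} extends to complex $\theta$. Its poles $\theta^1=i|k|^2/k_1$ are distinct, so every residue vanishes. At $\xi=ik$ the pole equals $(\xi\cdot\xi)/\xi_1$. Hence the polynomials $\xi_1P_0+(\xi\cdot\xi)P_1$ and $P_2,\dots,P_m$ vanish on $i\mathcal K$, and so they vanish identically. Since $d\ge2$, $\xi_1$ does not divide $\xi\cdot\xi$. It follows that $P$ is a constant multiple of $\xi\cdot\xi-\theta^1\xi_1$, and $P$ then determines $A$.

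The limiting functions thus span a space of dimension at least $D-1$. This is witnessed by a nonzero minor of their values at $D-1$ parameters, and that minor stays nonzero under small perturbations. We can therefore fix a small $\tau\ne0$ and a small ball $O$ around the origin such that
\begin{equation}\label{eq:full}
S(y)=\nu(y)^\perp\qquad(y\in O).
\end{equation}
This is the model in the theorem.

\emph{Step 2: a perturbation invisible to the design.} Fix a design with $M<n:=D-r$. Consider
\[
\cG_\theta=\sum_l\varphi_l(\theta)\sum_{1\le|\alpha|\le2}g_{l\alpha}(y)\,\partial^\alpha ,
\]
and relabel its $n$ coefficient functions as $g_1,\dots,g_n$. The conditions $\cG_{\theta_j}^*p_j=0$ are $M$ linear differential equations of order two for these functions. We find a compactly supported solution by a counting argument of the kind used in \cite[Section 2.3.8]{Gro}. Set
\[
g_i=\sum_{|\beta|\le q}\partial^\beta(h_{i\beta}v),
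\]
where $v$ and the $h_{i\beta}$ are to be chosen. Smooth coefficients can be moved inside derivatives by the identity
\[
f\,\partial^\beta u=\sum_{\alpha\le\beta}(-1)^{|\beta-\alpha|}\binom\beta\alpha\,\partial^\alpha\big(u\,\partial^{\beta-\alpha}f\big).
\]
Consequently
\[
\cG_{\theta_j}^*p_j=\sum_{|\alpha|\le q+2}\partial^\alpha\big((\mathsf Th)_{j\alpha}\,v\big),
\]
where $\mathsf T(y)$ is a smooth matrix, independent of $h$ and $v$, that acts pointwise on $h$. It has $n\binom{q+d}{d}$ columns and $M\binom{q+2+d}{d}$ rows. For large $q$ it has more columns than rows.

On a small ball $O'\subset O$ where the rank of $\mathsf T$ is constant, choose a smooth nowhere vanishing $h$ with $\mathsf Th=0$. The differential operator $v\mapsto(g_i)$ is nonzero, as its principal symbol shows. Hence some $v\in C_c^\infty(O')$ gives a nonzero $\cG$, supported in $O$, with $\cG_{\theta_j}^*p_j=0$ for all $j$. For small $t\ne0$, the family $\cL_\theta+t\cG_\theta$ is a smooth affine model with the same training densities.

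\emph{Step 3: the likelihood changes.} Suppose that the two models have the same stationary density at every $\theta$. Then $\cG_\theta^*p_\theta=0$ for all $\theta$. By \eqref{eq:full}, the section that represents $\cG^*$ as in \eqref{eq:nu} equals $f\nu$, for a smooth function $f$ supported in $O$. Thus $\cG_\theta^*=f\cL_\theta^*$, or equivalently $\cG_\theta u=\cL_\theta(fu)$. Taking $u=1$ gives $\cL_\theta f=0$. By the maximum principle $f$ is constant, and hence zero. Then $\cG=0$, which is a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{AC} G. S. Alberti and Y. Capdeboscq, On local non-zero constraints in PDE with analytic coefficients, \emph{Contemp. Math.} 660 (2016).
\bibitem{BU} G. Bal and G. Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988).
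\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989).
\bibitem{BMY} J. Botvinick-Greenhouse, R. Martin and Y. Yang, Invariant measures in time-delay coordinates for unique dynamical system identification, arXiv:2412.00589.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} 7 (1973).
\bibitem{CD} A. Cohen and R. DeVore, Approximation of high-dimensional parametric PDEs, \emph{Acta Numer.} 24 (2015).
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{Fra} D. T. Frazier, R. Kelly, C. Drovandi and D. J. Warne, The statistical accuracy of neural posterior and likelihood estimation, arXiv:2411.12068.
\bibitem{Fri} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, \emph{Invent. Math.} 4 (1967).
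\bibitem{Gro} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HS} L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, \emph{Econometrica} 63 (1995).
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{Dyn} Identifying stochastic dynamics from non-sequential data (DyNoSeD), arXiv:2502.17690.
\bibitem{JH} S. W. Jiang and J. Harlim, Parameter estimation with data-driven nonparametric likelihood functions, arXiv:1804.03272.
\bibitem{LKS} L. Lorch, A. Krause and B. Sch\"olkopf, Causal modeling with stationary diffusions, \emph{AISTATS}, 2024.
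\bibitem{Marx} S. Marx, E. Pauwels, T. Weisser, D. Henrion and J. B. Lasserre, Semi-algebraic approximation using Christoffel--Darboux kernel, \emph{Constr. Approx.} 54 (2021).
\bibitem{MX} Y. Marzouk and D. Xiu, A stochastic collocation approach to Bayesian inference in inverse problems, \emph{Commun. Comput. Phys.} 6 (2009).
\bibitem{NR} D. G. Northcott and D. Rees, Reductions of ideals in local rings, \emph{Proc. Cambridge Philos. Soc.} 50 (1954).
\bibitem{PW} B. Peherstorfer and K. Willcox, Data-driven operator inference for nonintrusive projection-based model reduction, \emph{Comput. Methods Appl. Mech. Engrg.} 306 (2016).
\bibitem{See} R. T. Seeley, Eigenfunction expansions of analytic functions, \emph{Proc. Amer. Math. Soc.} 21 (1969).
\bibitem{Song} L. Song, J. Huang, A. Smola and K. Fukumizu, Hilbert space embeddings of conditional distributions with applications to dynamical systems, \emph{ICML}, 2009.
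\bibitem{Son} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002).
\end{thebibliography}
\end{document}
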